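# How Many Opinions Does Confounding-Robust Deferral Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system gives each case to an algorithm or to one human expert. When experts act on unrecorded information, it can be better to ask several of them, but observational logs show only one expert per case. We study how many opinions are needed to match the best rule that hears every expert. We assume that experts were assigned at random given the covariates, that each obeys a marginal sensitivity model conditional on all potential outcomes, and that outcomes take $L$ values in $[0,1]$. Dependence among experts is unrestricted.

For two treatments, we give a polynomial-time protocol that asks at most $k$ experts in sequence. Its worst-case risk is within $24(W+1)\ln L/k$ of the optimum with all experts, where $W$ is the largest inverse propensity the model allows. The number of experts does not appear. The bound is tight up to a constant factor, jointly in $W$, $L$ and $k$, when $W$ exceeds an absolute constant and $L$ exceeds a fixed power of $Wk$. A panel chosen in advance may instead need order $L$ members to reach constant accuracy. For $m$ treatments, $O(Wm\log m\log L/\varepsilon^4)$ sequential opinions give accuracy $\varepsilon$.

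## 1 Introduction

Policies in medicine and lending are often learned from records of human decisions. The people who made those decisions saw more than was recorded, so the data are confounded. Gao and Yin (2025) observed that the same private information is a reason to keep people in the loop. Their system learns, under a sensitivity model, whether to give a case to an algorithm or to a particular expert.

Consider a hospital with many physicians. One notices frailty at the bedside, another is good at judging infection, and a third at judging cardiac risk. The first physician's recommendation may be a poor decision in itself and still reveal which colleague should see the patient. A system that routes to one expert cannot use this. The hospital could instead poll everyone, but at a prohibitive cost. It is also unclear what the records can guarantee about a combination of opinions. Each past patient saw one physician and received one treatment, so neither the counterfactual outcome nor the agreement between physicians was observed.

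In this paper, we compare protocols by their largest risk over all populations compatible with the logs. Let $V_k$ be the best such guarantee with $k$ opinions per case, and $V_\infty$ the best with all opinions. The difference $V_k-V_\infty$ is the price of consulting only a few people. Our key observation is that the sensitivity model limits this price. Every expert gives each answer with some probability on every kind of case, so an optimal guarantee cannot stake much in total on the experts' answers. Guarantees with small stakes can be checked with few questions.

We make the following contributions, under the assumptions of Section 3.1.

- For two treatments, we prove $V_k-V_\infty\le 24(W+1)\ln L/k$ with an efficient protocol (Theorem 1). We also give versions without overlap and from finite samples.
- We prove a matching lower bound of order $\min\{1,W\ln L/k\}$ for large $W$ and $L\ge(Wk)^{18}$ (Theorem 2).
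- We show that panels fixed in advance can need exponentially more members, already at sensitivity parameter $\Gamma=23$ (Theorem 3).
- We extend the logarithmic upper bound to any number of treatments, with a slower rate in $k$ (Theorem 4).

## 2 Related Work

**Policy Learning under Confounding.** The marginal sensitivity model (MSM) is due to Tan (2006). Kallus and Zhou (2021) use it for policy learning, and Dorn and Guo (2023) derive sharp bounds. Random assignment makes the expert an instrument. Song et al. (2024) characterize the categorical instrumental variable model, and Olivas-Martinez and Tchetgen Tchetgen (2026) combine an instrument with the MSM. These works do not treat rules that combine several recommendations for one case.

**Human-AI Collaboration.** Gao and Yin (2025) and Ghoummaid and Shalit (2024) learn to defer under hidden confounding. Stensrud et al. (2024) use a human's recommendation as an input to the policy. All three use one opinion per case. Committees of experts have been studied for supervised prediction (Keswani et al. 2021; Verma et al. 2023), as has the counterfactual prediction of second opinions (Corvelo Benz and Gomez Rodriguez 2022).

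**Robust Aggregation.** The closest work is de Oliveira, Ishii and Lin (2026), where the prior and each source's accuracy are known and the correlation between sources is not. They show that one source is optimal with two states and two actions. In general they bound the number of sources by the number of non-degenerate extremal beliefs, which for two actions can be quadratic in the number of states. Their bound is exact and needs no overlap. We show that, under bounded confounding and for any fixed accuracy, sequential questions reduce it to a logarithm. We also find the optimal rate, and we allow the prior and accuracies to be unidentified. Arieli et al. (2025) show that a random dictator is optimal in a symmetric model.

**Query Algorithms.** Our certificates resemble fractional certificates of Boolean functions (Aaronson 2008). In particular, inequality (3) below is a version of an intersection property of Kulkarni and Tal (2016); see also Gavinsky et al. (2017). Bounds of the form certificate size times log of class size appear in exact learning (Hegedűs 1995). We use multiplicative weights (Littlestone and Warmuth 1994; Cesa-Bianchi et al. 2007) in the manner of Blackwell (1956). Bounded error is not enough for our purpose, since we must match an optimal error probability up to an additive $O(1/k)$.

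## 3 Confounding-Robust Consultation Policy

### 3.1 Problem Setup

We condition on a covariate value $X=x$ throughout and suppress it. There are $m\ge2$ treatment arms. Outcomes are risks and lie in a set of $L\ge 2$ points of $[0,1]$. The *state* of a case is its vector of potential outcomes, $\omega=(Y(0),\dots,Y(m-1))$.

There are $K$ experts. Expert $h$ would recommend arm $T_h$, regardless of who else is asked. In the logs, one expert $H$ is assigned independently of $(\omega,T_1,\dots,T_K)$, and we observe $(H,T_H,Y(T_H))$. Every expert is assigned with positive probability. The logs therefore identify

$$F_h(v,y)=P(T_h=v,\,Y(v)=y),\qquad e_h(v)=P(T_h=v).$$

**Assumption 1 (Marginal Sensitivity Model).** Each expert has a parameter $\Gamma_h\ge1$ such that, for all $v$ and all $\omega$ of positive probability, with $e=e_h(v)$,

$$\frac{e}{e+\Gamma_h(1-e)}\le P(T_h=v\mid\omega)\le\frac{\Gamma_he}{\Gamma_he+1-e}.\tag{1}$$

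This holds whenever expert $h$ satisfies the usual MSM with respect to private information $U_h$ that makes $T_h$ independent of $\omega$, because $P(T_h=v\mid\omega)$ is then an average of $P(T_h=v\mid U_h)$. It is stronger than the version that conditions on a single potential outcome.

The largest inverse propensity allowed by (1) is

$$W=\max_{h,v}\,\{1+\Gamma_h(1/e_h(v)-1)\}.$$

We assume $W<\infty$ except in Corollary 1. With two arms, a common $\Gamma$ and $e_h\equiv1/2$, we have $W=1+\Gamma$.

Let $\mathcal Q$ be the set of all laws of $(\omega,T)$, where $T=(T_1,\dots,T_K)$, that reproduce every $F_h$ and satisfy (1). We call these laws *compatible* and assume that one exists. No independence among experts is imposed.

A *$k$-opinion protocol* asks at most $k$ experts and then selects an arm $A$. It may randomize, and each choice may depend on earlier answers. Define

$$V_k=\min_{k\text{-opinion protocols}}\ \max_{Q\in\mathcal Q}\ \mathbb E_Q\,Y(A),\qquad V_\infty=V_K.$$

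The deferral policies of Gao and Yin are one-opinion protocols. The budget $k$ takes the place of their cost of consulting a human.

### 3.2 Our Method: Sequential Consultation with Certificates

Let $m=2$. Write $\omega_{\min}=\min\{Y(0),Y(1)\}$ and $\tau_\omega=|Y(1)-Y(0)|$. Let $\Omega_a$ be the set of states in which arm $a$ is strictly better.

A *certificate* gives each $\omega\in\Omega_0\cup\Omega_1$ a function of the answers $t\in\{0,1\}^K$,

$$D_\omega(t)=s_\omega+\sum_h w_{\omega,h}\,\mathbb 1\{t_h\ne z_{\omega,h}\},\qquad s_\omega,w_{\omega,h}\ge0.\tag{2}$$

We say that $\omega$ *bets* $z_{\omega,h}$ on expert $h$ with *stake* $w_{\omega,h}$. We require $D_\omega(t)+D_{\omega'}(t)\ge1$ for all $t$, $\omega\in\Omega_0$ and $\omega'\in\Omega_1$. Minimizing over $t$, this is equivalent to

$$O(\omega,\omega'):=s_\omega+s_{\omega'}+\sum_{h:\,z_{\omega,h}\ne z_{\omega',h}}\min\{w_{\omega,h},w_{\omega',h}\}\ge1.\tag{3}$$

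A rule that hears everyone can choose arm 1 with probability $\min\{1,\min_{\omega\in\Omega_0}D_\omega(t)\}$. It then picks the worse arm in state $\omega$ with probability at most $D_\omega(t)$. Its worst-case risk is therefore at most

$$B(D)=\max_{Q\in\mathcal Q}\mathbb E_Q[\omega_{\min}+\tau_\omega D_\omega(T)].$$

**Lemma 1.** *For $m=2$, we have $V_\infty=\min_D B(D)$. Some minimizer satisfies $s_\omega+W^{-1}\sum_hw_{\omega,h}\le1$ for every $\omega$.*

Fix such a minimizer. We represent it by sets of *slots*. The slot space carries Lebesgue measure, written $|\cdot|$. It consists of two unit intervals $E_0,E_1$ and the half-lines $\{(h,v,r):r\ge0\}$ for $h\le K$ and $v\in\{0,1\}$.

Each slot $u$ has a *vote* $b_u(t)$. A slot in $E_a$ votes $a$. The slot $(h,v,r)$ votes 0 if $t_h=v$, and 1 otherwise. Reading a vote thus takes at most one opinion.

For $\omega\in\Omega_a$, let $Z_\omega$ consist of

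- all of $E_a$;
- the initial segment of $E_{1-a}$ of length $s_\omega$;
- the slots $(h,v,r)$ with $r<w_{\omega,h}$ that vote $a$ when $t_h=z_{\omega,h}$.

With $M=W+1$, for $\omega\in\Omega_a$ and $\omega'\in\Omega_{1-a}$,

$$D_\omega(t)=|\{u\in Z_\omega:b_u(t)\ne a\}|,\qquad |Z_\omega\cap Z_{\omega'}|=O(\omega,\omega')\ge1,\qquad |Z_\omega|\le M.\tag{4}$$

The protocol keeps a positive weight $\Phi_\omega$ on each state of $\Omega_0\cup\Omega_1$. Let $\mu$ be the normalized weights, $p_a=\mu(\Omega_a)$, and $\mu_a=\mu(\cdot\mid\Omega_a)$. Arm $a$ *leads* if $p_a>2/3$. Let $I_\omega$ be the indicator of $Z_\omega$. For $\omega\in\Omega_a$, define the following functions of the slot:

$$x_a=\mathbb E_{\omega\sim\mu_a}I_\omega,\qquad \kappa_\omega=\mathbb E_{\omega'\sim\mu_{1-a}}\frac{I_\omega I_{\omega'}}{|Z_\omega\cap Z_{\omega'}|},\qquad \chi=\mathbb E_{\omega\sim\mu_a}\kappa_\omega,$$

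$$d=\min\{1,\,2\max(x_0,x_1)\}.$$

The function $\chi$ does not depend on $a$. From (4),

$$\int\kappa_\omega=\int\chi=1,\qquad \int d\le4M,\qquad \kappa_\omega\le x_{1-a}I_\omega\le dI_\omega,\qquad \chi\le x_0x_1.\tag{5}$$

When slot $u$ votes $b$, a state $\omega\in\Omega_a$ receives the score

$$f_\omega(u,b)=-d\,I_\omega\,\mathbb 1\{b\ne a\}+\begin{cases}0&\text{if arm $a$ leads},\\ \kappa_\omega&\text{if arm $1-a$ leads},\\ \kappa_\omega-\chi\,\mathbb 1\{b=a\}&\text{if neither leads}.\end{cases}\tag{6}$$

The first term penalizes lost bets. The second integrates to the current probability of a wrong decision, and is shaped to keep the variance small.

**Algorithm 1 (Sequential Consultation).**

1. Set every $\Phi_\omega=1$ and draw $J$ uniformly from $\{1,\dots,k\}$.
2. Repeat $J-1$ times. Draw a slot $u$ with density $d/(4M)$, skipping the round with the remaining probability. Read its vote $b$, and multiply every $\Phi_\omega$ by $\exp\{f_\omega(u,b)/(3d(u))\}$.
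3. If an arm leads, select it. Otherwise draw a slot with density $\chi$ and select its vote.

### 3.3 An Illustrative Example

Take $\Gamma=9$ and four equally likely states. The last four columns give each expert's probability of recommending arm 1.

| $(Y(0),Y(1))$ | Better arm | Expert 1 | Expert 2 | Expert 3 | Expert 4 |
|---|---|---|---|---|---|
| $(2/3,\,0)$ | 1 | 0.9 | 0.1 | 0.9 | 0.5 |
| $(0,\,2/3)$ | 0 | 0.9 | 0.1 | 0.1 | 0.5 |
| $(1,\,1/3)$ | 1 | 0.1 | 0.9 | 0.5 | 0.9 |
| $(1/3,\,1)$ | 0 | 0.1 | 0.9 | 0.5 | 0.1 |

By Lemma 2 in the supplement, the logs determine this table. The algorithm alone has risk $15/30$. The best single opinion, from expert 3 or 4, is wrong with probability $0.3$ and has risk $11/30$.

Expert 1 is no better than a coin as a decision-maker. Now ask expert 1 first, then follow expert 3 if the answer is 1 and expert 4 otherwise. By the union bound, this errs with probability at most $0.2$ under any dependence. Its risk is at most $9/30$.

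### 3.4 Implementations

Although $T$ has $2^K$ values, an optimal certificate solves a linear program with $O(KL^4)$ variables and constraints. Write $D_\omega=s_\omega+\sum_h\alpha_{\omega,h}(t_h)$ with nonnegative terms. Condition (3) becomes

$$s_\omega+s_{\omega'}+\sum_h\min_v\{\alpha_{\omega,h}(v)+\alpha_{\omega',h}(v)\}\ge1,$$

which is linear after adding one variable for each minimum.

The objective $B(D)$ involves only the numbers $Q(\omega,T_h=v)$. Any nonnegative choice of these numbers with a common marginal law for $\omega$ is realized by conditionally independent experts. So the inner maximum is a linear program in $O(KL^2)$ variables, and can be replaced by its dual. The stake bound in Lemma 1 is obtained by replacing any $D_\omega$ that violates it with the constant 1.

All functions in Algorithm 1 are constant on each of $O(KL^2)$ intervals of slots. The algorithm therefore takes a number of arithmetic operations polynomial in $K$, $L$ and $k$.

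## 4 Theoretical Analysis

All proofs are in the supplement.

**Improvement Guarantees.** Our first result bounds the price of a limited budget, whatever the number of experts.

**Theorem 1.** *Let $m=2$ and $k\ge1$. Algorithm 1 asks at most $k$ experts. Under every compatible law, its risk is at most*

$$V_\infty+\frac{24(W+1)\ln L}{k}.$$

The proof uses only two properties of $\mathcal Q$. It is a nonempty polytope whose constraints each involve at most one expert, and every answer has probability at least $1/W$ in every state. It therefore also covers the model of de Oliveira et al. with $N$ states, two actions, losses in $[0,1]$ and binary signals satisfying this overlap condition. The bound there is $12(W+1)\ln N/k$.

Overlap can be dropped at the cost of a slower rate.

**Corollary 1.** *Let $m=2$ and $\Gamma=\max_h\Gamma_h$. With no condition on the nominal propensities $e_h$, we have $V_k-V_\infty\le21\,\Gamma\sqrt{\ln L/k}$.*

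The guarantee can also be computed from data. Suppose each expert has at least $n$ i.i.d. logged cases at the covariate value $x$, and put $\rho=\sqrt{\ln(4K(L+1)/\delta)/(2n)}$. Define $\hat{\mathcal Q}$ by letting each $F_h(v,y)$ differ from its empirical value by at most $\rho$, and evaluating the two sides of (1) at $\hat e-\rho$ and $\min\{1,\hat e+\rho\}$. Let $\hat V_\infty$ and $\hat W$ be the corresponding quantities.

**Corollary 2.** *Let $m=2$ and $\rho<\frac12\min_{h,v}e_h(v)$. With probability at least $1-\delta$, Algorithm 1 run on $\hat{\mathcal Q}$ has risk at most $\hat V_\infty+24(\hat W+1)\ln L/k$ under every compatible law, and $\hat V_\infty\le V_\infty+C\rho$. The constant $C$ depends on the population logs and the $\Gamma_h$, but not on $n$ or $\delta$.*

**How Many Opinions Are Needed.** With binary outcomes, one opinion is enough. The following extends Theorem 1 of de Oliveira et al. to unidentified accuracies.

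**Proposition 1.** *If $m=L=2$, then $V_1=V_\infty$.*

The example in Section 3.3 shows that this fails for $L=4$. For rich outcomes, Theorem 1 has the right dependence on all three parameters.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $W\ge3456$, $k\ge1$ and $L\ge(Wk)^{18}$. There are logs with two arms, $L$ outcome levels, $e_h\equiv1/2$ and a common $\Gamma=W-1$, for which*

$$V_k-V_\infty\ge c\,\min\Big\{1,\frac{W\ln L}{k}\Big\}.$$

We have not optimized the constants. Some polynomial restriction on $k$ is unavoidable: the source bound of de Oliveira et al. and the minimax theorem give $V_k=V_\infty$ once $k\ge L^4$.

The next result shows that it is essential to choose each expert after hearing the previous ones.

**Theorem 3.** *Let $\Gamma\ge23$ and $L\ge12$. There are logs with two arms, $L$ outcome levels, $e_h\equiv1/2$ and common parameter $\Gamma$, with the following property. Every protocol that chooses at most $L/48$ experts before hearing any answer, possibly at random, has worst-case risk at least $V_\infty+1/32$.*

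On the same logs, $O(\Gamma\log L)$ sequential opinions come within $1/64$ of $V_\infty$.

**More Than Two Treatments.** The logarithmic dependence on $L$ persists for any number of arms.

**Theorem 4.** *Let $m\ge2$, $0<\varepsilon\le1/2$ and $r=\lceil\varepsilon^{-2}\ln m\rceil$. If $k\ge2rWm\,\varepsilon^{-2}\ln L$, then $V_k\le V_\infty+4\varepsilon$.*

## 5 Conclusion and Future Work

For two treatments, and in the range covered by Theorem 2, the worst-case price of asking $k$ experts instead of all of them is of order $\min\{1,W\ln L/k\}$. The number of opinions needed is thus governed by the strength of confounding and the number of bits in the outcome, whatever the size of the workforce.

The results are theoretical and hold at each covariate value separately. They assume that consultation does not change an expert's recommendation. We have not determined the optimal rate for three or more treatments or for small $\Gamma$. Learning a consultation policy across continuous covariates is also left open.

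# Supplementary Materials

## A Proofs

### Proof of Lemma 1

The first step holds for any $m$. Let $\psi$ be an optimal rule that hears everyone, and let $\ell(\omega,t)$ be its expected outcome in state $\omega$ on answers $t$.

The set $\mathcal Q$ is defined by $Q\ge0$ and finitely many inequalities $\mathbb E_Qg_i\le\beta_i$. These express normalization, the logs, and (1) multiplied by $Q(\omega)$. Each $g_i$ depends on $\omega$ and at most one $t_h$. Linear programming duality gives $\lambda\ge0$ with $\sum_i\lambda_ig_i\ge\ell$ pointwise and $\sum_i\lambda_i\beta_i=V_\infty$. Hence $A_\omega(t):=\sum_i\lambda_ig_i(\omega,t)$ is a sum of functions of single answers, and

$$A_\omega(t)\ge\ell(\omega,t),\qquad \mathbb E_QA_\omega(T)\le V_\infty\quad\text{for all }Q\in\mathcal Q.\tag{7}$$

Now let $m=2$. For $\tau_\omega>0$, put $D_\omega=(A_\omega-\omega_{\min})/\tau_\omega$. By (7), $D_\omega(t)$ is at least the probability that $\psi$ picks the worse arm. So $D_\omega$ is nonnegative, has the form (2), and satisfies $D_\omega+D_{\omega'}\ge1$ for states with different better arms. When $\tau_\omega=0$ we have $A_\omega\ge\omega_{\min}$. Therefore $B(D)\le V_\infty$. The reverse inequality holds for every certificate, by the rule described after (3).

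Finally, every compatible law has

$$\mathbb E[D_\omega(T)\mid\omega]\ge s_\omega+W^{-1}\sum_hw_{\omega,h}.$$

If the right side exceeds 1, replace $D_\omega$ by the constant 1. This preserves (3) and does not increase $B$. ∎

### Proof of Theorem 1

Fix the answers $t$. Let $N\le L^2$ be the number of states in $\Omega_0\cup\Omega_1$.

**Step 1: the total weight never increases.** We show that for every slot with $d>0$ and either vote $b$,

$$\mathbb E_{\omega\sim\mu}\,e^{f_\omega/(3d)}\le1.\tag{8}$$

Let $a=1-b$ be the arm opposed by the vote. By (5), $|f_\omega|\le d$.

*Suppose arm $b$ leads.* Then $f_\omega=0$ on $\Omega_b$ and $f_\omega=\kappa_\omega-dI_\omega\le0$ on $\Omega_a$, so (8) holds.

*Suppose arm $a$ leads.* Then $f_\omega/d=-I_\omega$ on $\Omega_a$. On $\Omega_b$, the ratio $f_\omega/d=\kappa_\omega/d$ lies in $[0,1]$ and has mean $\chi/d\le x_a$. By convexity, the left side of (8) is at most

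$$1-p_ax_a(1-e^{-1/3})+p_bx_a(e^{1/3}-1).$$

This is at most 1, because $p_a>2p_b>e^{1/3}p_b$.

*Suppose neither arm leads.* Put $\Delta=dx_a-\chi\ge0$. On $\Omega_a$, the score $\kappa_\omega-dI_\omega$ lies in $[-d,0]$ and has mean $-\Delta$. Its second moment is therefore at most $d\Delta$.

On $\Omega_b$, the score $\kappa_\omega-\chi$ has mean zero. Since $0\le\kappa_\omega\le x_a$, its second moment is at most $\chi(x_a-\chi)$. This is also at most $d\Delta$:

- If $d=1$, then $\Delta=x_a-\chi$ and $\chi\le1$.
- If $d<1$, then $x_b\le d/2$, so $\chi\le dx_a/2$ and $\chi\le\Delta$. Also $x_a\le d$.

Using $e^z\le1+z+z^2$ for $|z|\le1$, the left side of (8) is at most

$$1-\frac{p_a\Delta}{3d}+\frac{\Delta}{9d}\le1,$$

because $p_a\ge1/3$.

**Step 2: the score bounds the excess error.** For $\omega\in\Omega_a$, let $\mathrm{er}_\omega$ be the probability that the last step of Algorithm 1, applied with the current weights, selects arm $1-a$. It equals $0$, $1$, or $1-\int\chi\,\mathbb 1\{b_u=a\}$ in the three cases of (6). By (4), (5) and $d\le1$,

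$$\int f_\omega(u,b_u)\,du=\mathrm{er}_\omega-\int dI_\omega\,\mathbb 1\{b_u\ne a\}\,du\ge\mathrm{er}_\omega-D_\omega(t).\tag{9}$$

Slots with $d=0$ have score zero and do not contribute.

**Step 3: summation.** For the analysis, run $k$ update rounds. By (8), the total weight stays at most $N$, so $\ln\Phi_\omega\le\ln N$ always. By (9), the conditional expected increase of $\ln\Phi_\omega$ in round $j$ is at least $(\mathrm{er}_{\omega,j}-D_\omega(t))/(12M)$. Here $\mathrm{er}_{\omega,j}$ is evaluated at the start of round $j$. Hence

$$\frac1k\sum_{j=1}^k\mathbb E\,\mathrm{er}_{\omega,j}\le D_\omega(t)+\frac{12M\ln N}{k}.$$

The left side is the probability that Algorithm 1 selects the worse arm. Multiply by $\tau_\omega\le1$, add $\omega_{\min}$, and take the expectation under any $Q\in\mathcal Q$. Lemma 1 gives the stated bound. The algorithm reads at most $J\le k$ votes. ∎

### Proof of Corollary 1

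Let $0<\varepsilon\le1/2$. Take a certificate with $B(D)=V_\infty$. Its construction in Lemma 1 did not use overlap.

If $e_h(v)<\varepsilon/\Gamma$ for some $v$, then (1) gives $P(T_h=v\mid\omega)\le\varepsilon$. For each such expert, fix $t_h$ at the other answer in every $D_\omega$. The result is still a certificate. Each fixed term is at most $1/(1-\varepsilon)$ times its former conditional expectation. Since $V_\infty\le1$, the value $B$ rises by at most $2\varepsilon$.

The remaining experts have $W\le1+\Gamma^2/\varepsilon$. The last step of Lemma 1 and the proof of Theorem 1 give

$$V_k-V_\infty\le2\varepsilon+24(2+\Gamma^2/\varepsilon)\ln L/k.$$

Take $\varepsilon=\Gamma\sqrt{12\ln L/k}$. If this exceeds $1/2$, the claim is trivial. Otherwise the bound is at most $(14\Gamma+7)\sqrt{\ln L/k}$. ∎

### Proof of Corollary 2

By Hoeffding's inequality, all empirical $F_h(v,y)$ and $e_h(v)$ are within $\rho$ of their true values with probability at least $1-\delta$. Both sides of (1) increase with $e$, so on this event $\mathcal Q\subseteq\hat{\mathcal Q}$. Theorem 1 applied to $\hat{\mathcal Q}$ gives the first claim.

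Both sides of (1) are also $\Gamma$-Lipschitz in $e$, where $\Gamma=\max_h\Gamma_h$. So every $Q\in\hat{\mathcal Q}$ satisfies $\mathbb E_Qg_i\le\beta_i+2\Gamma\rho$ for the constraints in Lemma 1. Thus $\mathbb E_Q\ell\le V_\infty+2\Gamma\|\lambda\|_1\rho$. ∎

### Proof of Proposition 1

Here $\Omega_0=\{\omega\}$ and $\Omega_1=\{\omega'\}$. Draw a uniform slot of $Z_\omega\cap Z_{\omega'}$ and select its vote. By (4), the error probabilities are at most $D_\omega(t)$ and $D_{\omega'}(t)$. Apply Lemma 1. ∎

### Two lemmas for the lower bounds

In the lower bounds, $m=2$, $e_h\equiv1/2$ and $\Gamma=W-1>1$. With $\nu=1/W$, condition (1) says that $P(T_h=1\mid\omega)\in[\nu,1-\nu]$.

**Lemma 2.** *Let a compatible law have states $(y_j^0,y_j^1)$ with masses $\pi_j>0$ and propensities $p_h(j)=P(T_h=1\mid j)$. Suppose that the $y_j^0$ are distinct, the $y^1_j$ are distinct, and:*

*(a) each state has an expert with propensity $\nu$ and an expert with propensity $1-\nu$;*

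*(b) for any two states, some expert has propensity $\nu$ in one and $1-\nu$ in the other.*

*Then every compatible law has the same states, masses and propensities.*

*Proof.* Let $Q$ be compatible. The logs give $Q(T_h=1,Y(1)=y_j^1)=\pi_jp_h(j)$. Choosing $h$ with $p_h(j)=1-\nu$ shows that $Q(Y(1)=y_j^1)\ge\pi_j$. The masses sum to one, so equality holds. In the same way, $Q(Y(0)=y_j^0)=\pi_j$. Consequently, for all $h$,

$$Q(T_h=1\mid Y(1)=y_j^1)=Q(T_h=1\mid Y(0)=y_j^0)=p_h(j).$$

An average of numbers in $[\nu,1-\nu]$ equals an endpoint only if all of them do. If $(y_i^0,y_j^1)$ had positive mass for some $i\ne j$, the expert in (b) would have both propensities $\nu$ and $1-\nu$ there. So only the original states have mass, and the claim follows. ∎

A *test* is a set of $S$ states, each with a correct arm, together with a joint law $\Pi$ of the state and some binary answers. We require each state to have positive mass, and each answer to have conditional probability at least $\nu$ in each state. Certificates for a test are defined by (2) and (3). Let $\mathrm{err}_k$ be the least error probability of a $k$-opinion protocol under $\Pi$.

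**Lemma 3.** *Let $D$ be a certificate for a test. Let $R\ge1$ be an integer with $SR\ge3$, and let $L\ge3SR$. There are logs with $L$ outcome levels, $e_h\equiv1/2$ and $\Gamma=W-1$ such that*

$$V_k-V_\infty\ge\tfrac14\big(\mathrm{err}_k-\mathbb E_\Pi D-k/R\big).$$

*If $R=1$ and the state is uniform, the same bound holds with $k/S$ in place of $k/R$ when both $V_k$ and $\mathrm{err}_k$ are restricted to panels chosen in advance.*

*Proof.* Attach an independent uniform label in $\{1,\dots,R\}$ to the state. This gives $S'=SR$ labelled states, indexed by $i=0,\dots,S'-1$. Add one *tag* expert for each of them. A tag answers 1 with probability $1-\nu$ in its own labelled state and $\nu$ in the others. Given the labelled state, the tags are independent of each other and of the original answers.

In labelled state $i$, give the correct arm the outcome $i/(4S')$ and the other arm $i/(4S')+1/2$. Move half of its mass to a *mirror* state, in which all answers are complemented and both outcomes equal $(S'+i)/(4S')$. Now $e_h\equiv1/2$, and $3S'$ outcome levels are in use.

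The tags give conditions (a) and (b) of Lemma 2. For (b), two labelled states or two mirrors are separated by the tag of either one. A labelled state and a mirror are separated by the tag of any third index.

So $\mathbb E\,\omega_{\min}$ is the same under all compatible laws. The risk of a protocol exceeds it by one quarter of the error probability conditional on a non-mirror state. The rule described after (3), applied to the states of the test, gives

$$V_\infty\le\mathbb E\,\omega_{\min}+\mathbb E_\Pi D/4.$$

For the lower bound on $V_k$, use the law just constructed and condition on a non-mirror state. Compare a run of the protocol with a run in which the true state's tag is replaced by an independent Bernoulli$(\nu)$ variable. In the second run, all tags are noise independent of everything else. That run therefore errs with probability at least $\mathrm{err}_k$. It is also independent of the label, so it asks the true tag with probability at most $k/R$. The two runs agree unless that tag is asked.

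For a panel chosen in advance, with $R=1$ and a uniform state, the true tag is asked with probability at most $k/S$. ∎

### Proof of Theorem 2

We build a test with two kinds of cases. In *quiet* cases the certificate gains $\varepsilon$ over guessing, while $k$ opinions gain almost nothing. *Tied* cases supply the noise that Assumption 1 requires, and cost the certificate little more than guessing.

Set

$$n=\lfloor\sqrt L\rfloor,\qquad G=\lfloor W/108\rfloor,\qquad q=\max\{4G,\lceil2k/\ln n\rceil\},\qquad \varepsilon=\frac{G}{16q}.$$

Then $n\ge(Wk)^8$, $G\ge32$, $q\le Wk$, $e^{k/q}\le\sqrt n$, and

$$\frac1{64}\ge\varepsilon\ge\frac1{64}\min\Big\{1,\frac{G\ln n}{k}\Big\}\ge\frac1{64k}.\tag{10}$$

**Step 1: states and bets.** There are $n$ *name* experts and $Gnq$ *code* experts. The code experts form $G$ parts, each consisting of $n$ blocks of size $q$. Every bet on a code expert has stake $(1/2+\varepsilon)/n$. Every bet on a name expert has stake $(2+8\varepsilon)/n$.

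There are $n$ *main* states with correct arm 0 and $n$ with correct arm 1. We call these groups the two *sides*. Independently, each main state

- chooses one uniform expert in every block, and bets a uniform bit on it;
- draws a uniform name in $\{0,1\}^n$, and bets 0 on the name experts where its name is 0.

A main state has $s_\omega=1/2-\varepsilon$.

Each main state $\omega$ is the *parent* of $G$ *decoys* $(\omega,g)$, whose correct arm is the opposite one. The decoy $(\omega,g)$ has $s=0$. It bets against each bet of $\omega$ in part $g$, and it bets the name of $\omega$ on all name experts.

**Step 2: fixing the random choices.** Let $\sigma$ be an assignment of answers to at most $k$ code experts. For a main state $\omega$, let $\Lambda_\omega(\sigma)$ be a product over blocks. The factor is 2 if $\sigma$ confirms the bet of $\omega$ in that block, 0 if it contradicts the bet, and 1 if it does not involve that expert.

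If $\sigma$ involves $k_\beta$ experts in block $\beta$, then

$$\mathbb E\Lambda_\omega=1,\qquad \mathbb E\Lambda_\omega^2=\prod_\beta(1+k_\beta/q)\le\sqrt n.$$

We claim that the following can hold simultaneously.

1. Any two main states make opposite bets on at least $Gn/(4q)$ code experts.
2. In each part, any two main states choose the same expert in at most $2n/q$ blocks.
3. For every ordered pair of distinct main states, the fraction of positions where their names read $(0,1)$ lies within $\varepsilon/4$ of $1/4$.
4. At each name position, each bit occurs in at least one third of the names on each side.
5. For every $\sigma$, the average of $\Lambda_\omega(\sigma)$ over each side is at least $1-\varepsilon/2$.

By the Chernoff and Hoeffding bounds, single instances of properties 1–4 fail with probabilities at most $e^{-\varepsilon n}$, $e^{-n/(3q)}$, $2e^{-n\varepsilon^2/8}$ and $2e^{-n/18}$.

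For property 5, use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, as in Maurer (2003). This gives $\mathbb Ee^{-\theta\Lambda_\omega}\le e^{-\theta+\theta^2\sqrt n/2}$ for $\theta\ge0$. Taking $\theta=\varepsilon/(2\sqrt n)$ bounds the failure probability by $e^{-\varepsilon^2\sqrt n/8}$.

By (10), each of these probabilities is at most $2\exp\{-\sqrt n/(2^{15}k^2)\}$. There are at most $n^2$ code experts, hence at most $n^{4k}$ events in total. Since $\sqrt n\ge n^{1/8}(Wk)^3$ and $W^3>2^{35}$, the union bound is below one. Fix choices satisfying properties 1–5.

**Step 3: the bets form a certificate.** Consider two states with different correct arms.

- *Two main states.* By property 1, their opposite code bets have total stake at least $G/(8q)=2\varepsilon$. So $O\ge1$.
- *A main state and one of its own decoys.* Their name bets do not conflict, and $O=(1/2-\varepsilon)+(1/2+\varepsilon)=1$.
- *A main state and a decoy of another parent.* By property 3, their opposite name bets have total stake between $\frac12(1+4\varepsilon)(1-\varepsilon)$ and $\frac12(1+4\varepsilon)(1+\varepsilon)$, hence in $[1/2+\varepsilon,\,1/2+3\varepsilon]$. By property 2, their opposite code bets have total stake at most $2/q\le\varepsilon$. So $1\le O\le1+3\varepsilon$.
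- *Two decoys.* Their parents differ. The names contribute between $1+2\varepsilon$ and $1+6\varepsilon$, and the codes at most $\varepsilon$. So $1\le O\le1+7\varepsilon$.

**Step 4: the law $\Pi$.** With probability $8/9$ the case is *quiet*. The state is then a uniform main state. The code experts on which it bets confirm its bets, the other code experts toss independent fair coins, and all name experts answer 0.

With probability $1/9$ the case is *tied*. Draw a uniform decoy, and then a partner of one of three equally likely types:

- (i) its parent;
- (ii) a uniform main state on its parent's side;
- (iii) a uniform decoy with the opposite correct arm.

An expert on which the pair places exactly one bet, or two equal bets, confirms that bet. Every other expert tosses an independent fair coin. A further independent fair coin decides which member of the pair is the true state.

**Step 5: every answer has conditional probability at least $1/W$.** By symmetry, the main states have equal masses, each at most $1/(2n)$. Condition on a main state $\omega$.

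- Quiet cases give probability at least $4/9$ to each answer of a code expert on which $\omega$ does not bet, and to the answer 0 of a name expert.
- Suppose $\omega$ bets on a code expert in part $g$. That expert tosses a coin in a type (i) tie with $(\omega,g)$. The event that this tie occurs and $\omega$ is the true state has mass $1/(108nG)$. Each answer therefore has conditional probability at least $1/(108G)\ge1/W$.
- A name expert answers 1 with probability at least $1/2$ in a type (ii) tie with a decoy that bets 1 on it. By property 4, this contributes mass at least $\frac19\cdot\frac16\cdot\frac13\cdot\frac1n\cdot\frac12\cdot\frac12=\frac1{648n}$. The conditional probability is at least $1/324$.

Each decoy has mass $1/(27nG)$. Given that it is the true state, it was drawn first and received any specified type of partner with probability $1/4$.

- A code expert on which it bets tosses a coin in type (i).
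- Any other code expert tosses a coin in type (iii) whenever the partner's part does not contain that expert. This has probability at least $1/2$.
- A name expert tosses a coin in type (iii) with probability at least $1/3$, by property 4.

Each answer thus has conditional probability at least $1/24$. So $\Pi$ defines a test.

**Step 6: the gap.** In a quiet case, $D=1/2-\varepsilon$. In a tied case, the two members of the pair lose exactly one stake between them on each conflict, and lose no other stake. Their values of $D$ therefore sum to $O\le1+7\varepsilon$. Hence

$$\mathbb E_\Pi D\le\tfrac89\big(\tfrac12-\varepsilon\big)+\tfrac19\big(\tfrac12+\tfrac72\varepsilon\big)=\tfrac12-\tfrac\varepsilon2.$$

Every protocol errs with probability $1/2$ on tied cases. On quiet cases, a deterministic $k$-opinion protocol is a decision tree of depth at most $k$ over the code experts. Its leaves $\sigma$ satisfy $\sum_\sigma2^{-|\sigma|}=1$.

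State $\omega$ reaches the leaf $\sigma$ with probability $2^{-|\sigma|}\Lambda_\omega(\sigma)$. By property 5, each side reaches it with probability at least $(1-\varepsilon/2)2^{-|\sigma|}$. The decision at that leaf is wrong for one side. Summing over leaves, the error on quiet cases is at least $(1-\varepsilon/2)/2$. Randomized protocols are mixtures of deterministic ones, so

$$\mathrm{err}_k\ge\tfrac12-\tfrac\varepsilon4.$$

Apply Lemma 3 with $S=2n(G+1)$ and $R=\lceil8k/\varepsilon\rceil\le513k^2$. We have $3SR\le n^2\le L$, and we obtain $V_k-V_\infty\ge\varepsilon/32$. The theorem follows from (10), $G\ge W/216$ and $\ln n\ge(\ln L)/3$. ∎

### Proof of Theorem 3

Let $n=2^b$ be the largest power of two with $6n\le L$. Then $n\ge2$ and $n>L/12$. The test has $2n$ equally likely states $(j,a)$, where $j\in\mathbb F_2^b$ and $a$ is the correct arm. Answers are independent given the state.

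For each $v\in\mathbb F_2^b$, an *address* expert reports $\langle v,j\rangle$ with probability $1-\nu$. For each $i\in\mathbb F_2^b$, a *specialist* reports $a$ with probability $1-\nu$ if $j=i$, and tosses a fair coin otherwise. Put

$$D_{(j,a)}(t)=\frac2n\,\#\{v:\text{address expert }v\text{ does not report }\langle v,j\rangle\}+\mathbb 1\{\text{specialist }j\text{ does not report }a\}.$$

States with different $j$ make opposite bets on $n/2$ address experts. The states $(j,0)$ and $(j,1)$ make opposite bets on specialist $j$. So $D$ is a certificate, and $\mathbb E_\Pi D=3\nu\le1/8$.

A panel that omits specialist $j$ has the same law of answers in states $(j,0)$ and $(j,1)$. A panel of $k$ experts therefore errs with probability at least $\frac12(1-k/n)$. For $k\le L/48<n/4$, Lemma 3 with $R=1$ and $S=2n$ gives a gap of at least

$$\tfrac14\Big(\tfrac12-\tfrac kn-\tfrac18\Big)\ge\tfrac1{32}.\qquad∎$$

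### Proof of Theorem 4

Write $\omega(a)$ for the outcome of arm $a$ in state $\omega$. Express the function in (7) as $A_\omega(t)=s_\omega+\sum_h\alpha_{\omega,h}(t_h)$, with $\min_v\alpha_{\omega,h}(v)=0$ and $s_\omega\ge0$. Put $w_{\omega,h}=\max_v\alpha_{\omega,h}(v)$.

As in Lemma 1, replace $A_\omega$ by 1 whenever $s_\omega+W^{-1}\sum_hw_{\omega,h}>1$. Then (7) still holds, $s_\omega\le1$ and $\sum_hw_{\omega,h}\le W$. By (7), for any states $\omega_0,\dots,\omega_r$ and any answers $t'$,

$$\sum_iA_{\omega_i}(t')\ge\min_a\sum_i\omega_i(a).\tag{11}$$

**The protocol.** Put $M'=2rW$ and $\gamma=\varepsilon/M'$. Start with unit weights on all $L^m$ states. In round $j$, with normalized weights $\mu$, do the following.

1. Let $a_j$ minimize $\mathbb E_\mu\,\omega(a)$.
2. Draw $\omega_1,\dots,\omega_r$ independently from $\mu$, and set $c_h=\sum_{i=1}^rw_{\omega_i,h}$.
3. Ask expert $h$ with probability $c_h/(rW)$, and nobody with the remaining probability.
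4. Set $\hat A_\omega=s_\omega+rW\min\{\alpha_{\omega,h}(t_h)/c_h,\,1\}$ if $h$ was asked, and $\hat A_\omega=s_\omega$ otherwise.
5. Multiply the weight of $\omega$ by $1+\gamma(\omega(a_j)-\hat A_\omega)$.

The protocol outputs $a_J$ for a uniform $J\in\{1,\dots,k\}$.

Fix $t$. We have $0\le\hat A_\omega\le M'$. Given the sampled states,

$$\mathbb E\hat A_\omega=s_\omega+\sum_h\min\{\alpha_{\omega,h}(t_h),c_h\}\le A_\omega(t).$$

**Truncation loses little on average.** Draw one more state $\omega_0\sim\mu$. By exchangeability, and conditionally on the past,

$$\mathbb E\sum_\omega\mu(\omega)\hat A_\omega=\frac1{r+1}\,\mathbb E\sum_{i=0}^r\Big[s_{\omega_i}+\sum_h\min\Big\{\alpha_{\omega_i,h}(t_h),\sum_{l\ne i}w_{\omega_l,h}\Big\}\Big].$$

Define $t'$ one expert at a time. If no term for expert $h$ is truncated, let $t'_h=t_h$. If the $i$th term is truncated, let $t'_h$ be a zero of $\alpha_{\omega_i,h}$. In that case $\sum_l\alpha_{\omega_l,h}(t'_h)\le\sum_{l\ne i}w_{\omega_l,h}$, and the right side is the $i$th term itself.

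So the sum inside the expectation is at least $\sum_iA_{\omega_i}(t')$. By (11) and Hoeffding's maximal inequality,

$$\mathbb E\sum_\omega\mu(\omega)\hat A_\omega\ge\mathbb E_\mu\,\omega(a_j)-\sqrt{\frac{\ln m}{2(r+1)}}\ge\mathbb E_\mu\,\omega(a_j)-\varepsilon.$$

The expected logarithm of the total weight therefore rises by at most $\gamma\varepsilon$ per round.

**Conclusion.** For a single state, use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $(\omega(a_j)-\hat A_\omega)^2\le1+M'\hat A_\omega$. Comparing its weight with the total weight gives

$$\frac1k\sum_{j=1}^k\mathbb E\,\omega(a_j)\le(1+\varepsilon)A_\omega(t)+\gamma+\varepsilon+\frac{m\ln L}{\gamma k}\le(1+\varepsilon)A_\omega(t)+3\varepsilon.$$

The left side is at most 1, so it is at most $A_\omega(t)+4\varepsilon$. Taking expectations under any compatible law and applying (7) completes the proof. ∎
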